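# METRIC RESTRICTIONS IMPLIED BY THE CONVERGENCE OF ESTIMATES

Claude

*Autonomous unpublished manuscript*

Le Cam showed that if a family of distributions has finite metric dimension for the Hellinger distance $h$, then $n$ independent observations yield estimates whose error in $h$ is of order $n^{-1/2}$. This restriction on the metric is not necessary. We ask which restriction is.

For a bounded separable metric space $(\Theta,\delta)$, let $\Delta(r)$ be the least cell diameter of random partitions which separate points at distance at most $r$ with probability at most $\frac14$. Consider the families indexed by $\Theta$ for which $h$ is regularly related to $\delta$ in Le Cam's sense. It is shown that one of them can be estimated uniformly at the rate $n^{-1/2}$ if and only if $\Delta(r)/r$ is bounded.

More generally, $\Delta$ gives a lower bound for the minimax error. When $\Theta$ lies in a Hilbert space and $h\le\delta^\alpha$ with $\alpha<1$, one family attains the bound at all sample sizes, up to constant factors in the error and the sample size and an added term of order $n^{-1/(2\alpha)}$. An example shows that this fails for $\alpha=1$.

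*Key words and phrases.* Hellinger distance, metric dimension, random partitions, minimax lower bounds.

**1. Introduction.** Let $\{p_\theta;\theta\in\Theta\}$ be a family of probability measures, and write $P_\theta^n$ for the law of $n$ independent observations from $p_\theta$. The Hellinger distance is normalized by
$$H^2(P,Q)=\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad h(s,t)=H(p_s,p_t).$$
Two parameter points can be told apart once their distance $h$ is large compared to $n^{-1/2}$. Say that the family *has the testing rate* if there are estimates $T_n$ for which $n^{1/2}h(T_n,\theta)$ is bounded in $P^n_\theta$ probability, uniformly in $\theta$ and $n$.

A metric space has *finite metric dimension* if every ball can be covered by a fixed number of balls of half its radius. By the theory begun in Le Cam [13] and developed in [5] and [14], a family has the testing rate whenever $(\Theta,h)$ has finite metric dimension.

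The converse is false. Take the measures which put mass $x$ on one positive integer and mass $1-x$ on zero. They form a star with infinitely many rays, and yet the empirical distribution has $Eh^2\le1/n$. A normal shift family can have the same Hellinger distances, up to constant factors, and no uniformly consistent estimates.

Metric dimension thus describes the hardest family with a given geometry. This paper is about the easiest one. Which metric spaces carry at least one family with the testing rate? How large an error do the Hellinger distances force by themselves?

Both questions are answered by the function $\Delta$ of the summary. Section 2 shows that every estimate generates a random partition of the parameter set, so that $\Delta$ bounds the error from below. In dual form the bound refers to a finite graph in which sets of small diameter have large boundaries. Pairs of points and cubes are examples of such graphs, but they are not sufficient.

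Section 3 goes in the opposite direction and builds a family out of partitions. It shows that the bound is sharp at all sample sizes at once, in the sense stated in the summary, under the constraint $h\le\delta^\alpha$. Here $\alpha<1$ for subsets of Hilbert space and $\alpha<\frac12$ for general bounded separable spaces. For a single sample size, no restriction on the form of $h$ is needed.

Section 4 classifies bounded separable spaces by the behavior of the families which are regularly related to them in the sense of [13]. If $\Delta(r)/r$ is unbounded, none of these families has the testing rate. If it is bounded, some of them do, and all of them do precisely when the dimension is finite. Section 5 shows that a regular relation cannot be replaced here by equivalence of $h$ and $\delta$, even in Hilbert space.

The known converses to Le Cam's theorem, such as those of Birgé [5] and Yang and Barron [21], rest on Fano's inequality and need control of Kullback–Leibler numbers. Lower bounds in terms of Hellinger distances include the two point bound of [13], Assouad's lemma [1], and the inequalities for Euclidean parameters in [10], [16] and [20]. We know of no earlier determination of the best such bound on a general metric space.

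The tools come from elsewhere. Random partitions are standard in metric geometry (see [7], [15]), and the measures of Lemma 2 are a quantitative form of Yu's property A [22]. The coupling in Lemma 1 is that of Kleinberg and Tardos [12]. A related link, between replicable estimates of a mean and tilings of Euclidean space, appears in [9]. The summation over scales in Section 3 follows Assouad's embedding theorem [2], which settled an embedding question raised in [13]. In Section 5, the sheets over crossing strips and the choice of an extremal derivative are adapted from the solution of the Lang–Plaut problem in [18].

**2. Partitions generated by estimates.** Throughout, $(\Theta,\delta)$ is a separable metric space of diameter at most one. An estimate is a measurable function of the observations with values in $\Theta$. For a given family, let $R_n$ be the infimum of the numbers $R$ for which some estimate $T$ satisfies
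$$P_\theta^n\{\delta(T,\theta)>R\}\le\tfrac1{100}\tag{1}$$
for all $\theta\in\Theta$. For the variation distance $D(P,Q)=\frac12\int|dP-dQ|$ we use the standard inequalities
$$H^2(P,Q)\le D(P,Q),\qquad D(P^n,Q^n)\le(2n)^{1/2}H(P,Q).$$

DEFINITION. A random partition is an $(r,R)$-*partition* if its cells always have diameter at most $R$, and any two points at distance at most $r$ fall in different cells with probability at most $\frac14$. The number $\Delta(r)$ is the smallest $R$ such that every finite subset of $\Theta$ has an $(r,R)$-partition.

Each finite subset has a smallest admissible $R$, and $\Delta(r)$ is the supremum of these. The function $\Delta$ is nondecreasing and at most one.

LEMMA 1. *Suppose that* (1) *holds for all $\theta$ in a finite set $F$. Then $F$ has a random partition into cells of diameter at most $2R$ which separates $s$ from $t$ with probability at most*
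$$\tfrac1{25}+2(2n)^{1/2}h(s,t).$$
*This is less than $\frac17$ when $30n^{1/2}h(s,t)\le1$.*

PROOF. Let $Q_\theta$ be $P^n_\theta$ conditioned on the event $G_\theta=\{\delta(T,\theta)\le R\}$. Then
$$D(Q_s,Q_t)\le\tfrac1{50}+(2n)^{1/2}h(s,t).$$
Let $m$ be the average of the $Q_\theta$, $\theta\in F$. Choose densities $g_\theta=dQ_\theta/dm$ which are bounded by $|F|$ and vanish outside $G_\theta$.

Take independent variables $Z_1,U_1,Z_2,U_2,\dots$, where $Z_i$ has law $m$ and $U_i$ is uniform on $[0,|F|]$. Let $I_\theta$ be the first $i$ with $U_i<g_\theta(Z_i)$, and partition $F$ according to the value of $I_\theta$.

If $I_s=I_t=i$, then $Z_i\in G_s\cap G_t$, and hence $\delta(s,t)\le2R$. By considering the first $i$ with $U_i<(g_s\vee g_t)(Z_i)$ one finds
$$\Pr\{I_s=I_t\}=\frac{\int g_s\wedge g_t\,dm}{\int g_s\vee g_t\,dm}=\frac{1-D(Q_s,Q_t)}{1+D(Q_s,Q_t)}\ge1-2D(Q_s,Q_t).$$
This proves the lemma.

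The lower bound follows at once.

THEOREM 1. *For any family such that $\delta(s,t)\le r$ implies $30n^{1/2}h(s,t)\le1$, one has $R_n\ge\frac12\Delta(r)$.*

There is a dual form which is closer to the usual way of proving lower bounds. Consider a nonempty finite graph with vertices in $\Theta$ and positive weights on its edges. Say that it *expands up to diameter $R$* if, for every nonempty set $S$ of vertices of diameter at most $R$, the edges leaving $S$ carry more than a quarter of the weight of the edges meeting $S$.

PROPOSITION 1. (a) *If a graph expands up to diameter $R$ and $30n^{1/2}h\le1$ along its edges, then $R_n\ge R/2$.*

(b) *If $\Delta(r)>R\ge0$, there is a graph with edges of length at most $r$ which expands up to diameter $R$.*

PROOF. (a) Let the total weight be one. Suppose that a partition into cells of diameter at most $R$ cuts edges of total weight $x$. Summation over the cells gives $2x>(1+x)/4$, so that $x>\frac17$. If $R_n<R/2$, this contradicts Lemma 1.

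(b) Some finite set has no $(r,R)$-partition. By the minimax theorem for finite games, there are weights of total mass one on its pairs at distance at most $r$ such that every partition into cells of diameter at most $R$ cuts weight greater than $\frac14$.

If the graph so obtained does not expand, remove a set $S$ which violates the definition, together with the edges meeting it, and repeat. Each edge is removed at most once. If all vertices were eventually removed, the removed sets would form a partition cutting weight at most $\frac14$. The process therefore stops at an expanding graph. This completes the proof.

Removal arguments of this kind are familiar in coarse geometry; compare [6]. The following examples will be used later.

*Trees.* For a subset of a metric tree, $\Delta(r)\le10r$, whatever the degrees. Choose a root and mark the depths $U+4rj$, $j\in\mathbb Z$, with $U$ uniform on $[0,4r]$. Send a point of depth $x$ to its ancestor at the largest marked depth not exceeding $x-r$, or to the root if that depth is negative. No point moves more than $5r$. Two points within distance $r$ use the same marked depth with probability at least $\frac34$, and then have the same image.

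*Cubes.* If $\Theta$ contains the Euclidean cube $\{0,r\}^l$, then $\Delta(r)\ge(3l/8)^{1/2}r$. Indeed, in a cell of smaller diameter, fix a vertex and charge each edge of the cell to its endpoint farther from that vertex. The cell has fewer than $3l/8$ edges per vertex, while the cube has $l/2$. More than a quarter of the edges are therefore cut. Conversely, it is shown in [7] that finite subsets of $\mathbb R^l$ have random partitions with cells of diameter at most $R$ and separation probabilities at most $Cl^{1/2}\delta(s,t)/R$, where $C$ is universal. Thus $\Delta(r)\le4Cl^{1/2}r$ for subsets of $\mathbb R^l$.

*Graphs of large girth.* Let $\Theta$ be a finite connected graph with degrees at least three, girth $g>4$ and edges of length $r$. A set of diameter at most $(g/2-1)r$ spans a forest. A partition into such sets cuts more than a third of the edges, so that $\Delta(r)>(g/2-1)r$.

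Cubes do not account for this last value. A cube mapped into $\Theta$ with edges of length at most $r$ lifts to the covering tree, since its square faces do. It therefore has a random partition into cells of diameter at most $10r$ which cuts each of its edges with probability at most $\frac14$. Such geometries do occur for statistical families. By [19] there are graphs of this kind, with arbitrarily large girth, which embed in $\ell_1$ with bounded distortion, and a finite $\ell_1$ metric is proportional to a squared Hellinger distance.

**3. Construction of a family from partitions.** Call the exponent $\gamma=\frac12$ *admissible* in all cases, and call $\gamma=1$ admissible when $\Theta$ is a subset of a Hilbert space. We use the following extension theorem. If $\gamma$ is admissible, a map $u$ from a subset of $\Theta$ to a Hilbert space which satisfies $\|u_s-u_t\|\le K\delta^\gamma(s,t)$ extends to $\Theta$ with the same $K$. For $\gamma=1$ this is Kirszbraun's theorem (see [4]). For $\gamma=\frac12$ it is due to Minty [17].

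A partition says nothing special about pairs much closer than $r$. The next lemma supplies the missing continuity.

LEMMA 2. *Let $\gamma$ be admissible and let $r>0$. There are probability measures $q_\theta$, $\theta\in\Theta$, on a countable subset of $\Theta$ such that*

(i) *$q_\theta$ is carried by the points within distance $2\Delta(r)+2r$ of $\theta$;*

(ii) $H^2(q_s,q_t)\le200\,[\delta(s,t)/r]^{2\gamma}$.

PROOF. Let $N$ be a maximal subset of $\Theta$ whose points are at mutual distances at least $r/4$. It is countable, and we fix an enumeration. The equivalence relations on $N$ whose classes have diameter at most $\Delta(r)$ form a compact subset of $\{0,1\}^{N\times N}$. Take $(r,\Delta(r))$-partitions of the initial segments of $N$, complete them by singletons, and pass to a weak limit. This gives an $(r,\Delta(r))$-partition of $N$.

For $s\in N$, let $u_s(y)^2$ be the probability that $y$ is the first element of the cell of $s$, with $u_s(y)\ge0$. Then $u_s$ is a unit vector of $\ell_2(N)$, supported within $\Delta(r)$ of $s$. One has $\|u_s-u_t\|^2\le2$ always. Since $H^2\le D$, one also has $\|u_s-u_t\|^2\le\frac12$ when $\delta(s,t)\le r$. By the separation of $N$, these two bounds imply
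$$\|u_s-u_t\|\le2^{-1/2}[4\delta(s,t)/r]^\gamma .$$
Extend $u$ to $\Theta$, keeping this inequality. Put $R'=\Delta(r)+r$ and
$$\chi_\theta(y)=\min\{1,\,[2-\delta(\theta,y)/R']^+\},\qquad v_\theta(y)=\chi_\theta(y)\,|u_\theta(y)|.\tag{2}$$

Every $\theta$ is within $r/4$ of some $s\in N$. For this $s$ one has $\|u_\theta-u_s\|\le2^{-1/2}$, and $\chi_\theta=1$ on the support of $u_s$. Consequently $\|u_\theta\|\le2$ and $\|v_\theta\|\ge1-2^{-1/2}>\frac14$.

For arbitrary $s,t$ at distance $\delta$, one has $|\chi_s-\chi_t|\le\min(1,\delta/r)\le(\delta/r)^\gamma$. Hence
$$\|v_s-v_t\|\le\|u_s-u_t\|+2(\delta/r)^\gamma\le5(\delta/r)^\gamma .$$
Let $q_\theta=v_\theta^2/\|v_\theta\|^2$. Assertion (i) follows from (2). Assertion (ii) follows from
$$2\|v_s\|\,\|v_t\|\,H^2(q_s,q_t)\le\|v_s-v_t\|^2,\tag{3}$$
and the lemma is proved.

THEOREM 2. *Let $\gamma$ be admissible and let $0<\alpha<\gamma$. There are a family with $h\le\delta^\alpha$ and estimates $T_n$ such that*
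$$P_\theta^n\{\delta(T_n,\theta)>2\Delta(r)+2r\}\le\exp\{-cnr^{2\alpha}\}$$
*for all $\theta$, $n$ and $r>0$. If $\gamma=1$, the family can also be made to satisfy $h\ge c\,\delta^\alpha$. The constant $c>0$ depends only on $\alpha$ and $\gamma$.*

PROOF. For $k\ge0$ let $r_k=2^{-k}$, and let $q^k_\theta$ be the measures of Lemma 2 for $r=r_k$. Put $w_k=c_0r_k^{2\alpha}$, where
$$\frac1{c_0}=\frac1{1-4^{-\alpha}}+\frac{201}{1-4^{\alpha-\gamma}} .$$
Then $\sum w_k\le1$. With probability $w_k$, an observation consists of the label $k$ and a point drawn from $q^k_\theta$. With the remaining probability it is a blank symbol.

For points $s,t$ at distance $\delta$,
$$h^2(s,t)=\sum_kw_kH^2(q_s^k,q_t^k)\le c_0\sum_{r_k\le\delta}r_k^{2\alpha}+201\,c_0\,\delta^{2\gamma}\sum_{r_k>\delta}r_k^{2\alpha-2\gamma}\le\delta^{2\alpha}.\tag{4}$$

Let $T_n$ be the first observed point carrying the largest observed label, or a fixed point if all observations are blank. The claimed inequality is trivial for $r>1$. For $r\le1$ choose $k$ with $r/2<r_k\le r$. If the label $k$ occurs, then $\delta(T_n,\theta)\le2\Delta(r)+2r$, because $\Delta$ is nondecreasing. The probability that it does not occur is at most $\exp\{-nw_k\}\le\exp\{-c_0nr^{2\alpha}/4\}$.

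If $\gamma=1$, regard $\Theta$ as a subset of $\ell_2$. To an observation with label $k$, attach an independent normal sequence with mean $\theta/r_k$ and identity covariance. Given the label $k$, the squared Hellinger distance now lies between $1-\exp\{-\delta^2/(8r_k^2)\}$ and $201(\delta/r_k)^2$. The upper bound in (4) is unchanged. The term with $\delta/2<r_k\le\delta$ gives $h^2\ge c_0(1-e^{-1/8})\delta^{2\alpha}/4$. This completes the proof.

Theorems 1 and 2 may be read together as follows. Every family with $h\le\delta^\alpha$ satisfies
$$R_n\ge\tfrac12\Delta(r)\quad\text{for } r=(900n)^{-1/(2\alpha)},$$
and one such family satisfies, for every $n$,
$$R_n\le2\Delta(r)+2r\quad\text{for } r=(cn/5)^{-1/(2\alpha)}.$$
The term $2r$ is immaterial if some pair of points is at distance $r$, for then $\Delta(r)\ge r$.

For instance, fix $\alpha<1$ and let $\Theta$ be a ball in $\mathbb R^l$, with $h$ comparable to $\delta^\alpha$. The metric dimension is of order $l$, and it guarantees estimates with $nh^2$ of order $l$. By the cube example, the easiest such family has $nh^2$ of exact order $l^\alpha$ for large $n$.

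In infinite dimension the rate itself changes. Let $\Theta$ be the ellipsoid $\sum j^{2\beta}\theta_j^2\le\frac14$, with $\beta>0$. It contains $\{0,r\}^l$ when $r^2l^{2\beta+1}\le\frac14$, and partitions of the first $l$ coordinates give $\Delta(r)\le4Cl^{1/2}r+l^{-\beta}$. Hence $\Delta(r)$ is of exact order $r^{2\beta/(2\beta+1)}$. The best possible order of $R_n$ is therefore $n^{-\beta/(2\alpha\beta+\alpha)}$, whereas the dimension argument gives $n^{-\beta/(2\alpha\beta+1)}$.

The construction also applies to the Hellinger distance of an arbitrary family, with no power taken.

PROPOSITION 2. *Let $\{p_\theta\}$ be a family of distinct measures which is separable for $h$, and take $\delta=h$. Let $0<\eta<1$, and let $a_k\ge0$ satisfy $\sum a_k\le1$. There is a second family on $\Theta$ whose Hellinger distance $h'$ satisfies $(1-\eta)h^2\le h'^2\le h^2$, and under which suitable estimates satisfy*
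$$\Pr\{h(T_n,\theta)>2\Delta(r_k)+2r_k\}\le\exp\{-\eta a_knr_k^2/200\},\qquad r_k=2^{-k},$$
*for all $\theta$, $n$ and $k\ge0$.*

PROOF. The metric $h$ is that of a subset of Hilbert space, so $\gamma=1$ is admissible. With probability $1-\eta$ draw from $p_\theta$. With probability $\eta a_kr_k^2/200$ report the label $k$ and a draw from $q_\theta^k$. Otherwise report a blank. The first part contributes $(1-\eta)h^2$ to $h'^2$, and by Lemma 2 the rest contributes at most $\eta h^2$. The estimate used for Theorem 2 has the stated property.

Taking one $a_k$ equal to unity shows that, at any single scale, Theorem 1 is the best conclusion that can be drawn from Hellinger distances known up to a fixed relative error. As before, this is up to constant factors and the added term. Taking $a_k=1/[(k+1)(k+2)]$ covers all scales at once, at the cost of a factor of order $\log^2(1/r_k)$ in the sample size. Section 5 will show that some unbounded factor is unavoidable.

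**4. An application to regularly related metrics.** Following [13], say that a family is *regularly related* to $\delta$ if
$$a\,\delta(s,t)\le\xi[h(s,t)]\le b\,\delta(s,t)$$
for all $s,t$. Here $0<a\le b<\infty$, and $\xi$ is a continuous strictly increasing function on $[0,\infty)$ with $\xi(0)=0$ and $\limsup_{x\to0}\xi(\lambda x)/\xi(x)<\infty$ for each $\lambda\ge1$.

We shall use Fano's inequality in the following form. If $V$ is uniform on $M$ values and can be recovered from the observations with probability of error at most $\frac1{100}$, then its mutual information with the observations is at least $0.99\log M-\log2$.

THEOREM 3. *The space $(\Theta,\delta)$ carries a regularly related family with the testing rate if and only if*
$$\sup_{r>0}\Delta(r)/r<\infty .\tag{5}$$
*When* (5) *holds, all regularly related families have the testing rate if and only if $(\Theta,\delta)$ has finite metric dimension.*

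PROOF. Suppose that a regularly related family has the testing rate. Then there is a $z\ge1$ such that $R_n\le\xi(zn^{-1/2})/a$ for all $n$. Put $s_n=\xi(n^{-1/2}/30)/b$. The inequality $\delta\le s_n$ implies $30n^{1/2}h\le1$. By Theorem 1, for $s_{n+1}<r\le s_n$,
$$\frac{\Delta(r)}r\le\frac{2b}a\cdot\frac{\xi(zn^{-1/2})}{\xi((2n)^{-1/2}/30)} .$$
The right side is bounded in $n$. Since $s_n\to0$ and $\Delta\le1$, this proves (5).

Conversely, suppose that $\Delta(r)\le Lr$ for all $r$. Take the family of Theorem 2 with $\gamma=\frac12$ and $\alpha=\frac14$. Given $s\ne t$, let $k$ be the first integer with $4(L+1)r_k<\delta(s,t)$. Then $r_k\ge\delta(s,t)/[8(L+1)]$. The measures $q^k_s$ and $q_t^k$ have disjoint supports, so that $h^2(s,t)\ge w_k$. It follows that
$$c_1\delta^{1/4}\le h\le\delta^{1/4}$$
for some $c_1>0$. This is a regular relation with $\xi(x)=x^4$. Theorem 2, with $r=z^4/n^2$, gives
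$$P_\theta^n\{n^{1/2}h(T_n,\theta)>(2L+2)^{1/4}z\}\le\exp\{-cz^2\}.$$
Thus the family has the testing rate.

For the second assertion, suppose first that $(\Theta,\delta)$ has finite dimension. Under a regular relation, an $h$-ball of radius $2x$ lies in a $\delta$-ball of radius $\xi(2x)/a$, and a $\delta$-ball of radius $\xi(x)/b$ lies in an $h$-ball of radius $x$. The ratio of the two $\delta$-radii is bounded for $0<x\le1$. Hence $(\Theta,h)$ has finite dimension, and the theorem of Le Cam quoted in Section 1 applies.

Finally, assume (5) and suppose that all regularly related families have the testing rate. The family constructed above has a countable sample space. Consider the normal shift family with means $p_\theta^{1/2}\in\ell_2$ and identity covariance. Its squared Hellinger distance is $1-\exp\{-h^2/4\}$, which is comparable to $\delta^{1/2}$. Its Kullback–Leibler numbers are $h^2\le\delta^{1/2}$. By assumption it satisfies $R_n<C_1/n^2$ for some $C_1$ and all $n$.

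Take $M$ points in a ball of radius $r\le1$, at mutual distances greater than $r/2$. With $n=\lceil(4C_1/r)^{1/2}\rceil$ observations they can be identified with probability of error at most $\frac1{100}$. Fano's inequality gives
$$0.99\log M-\log2\le n(2r)^{1/2}\le(8C_1)^{1/2}+2^{1/2}.$$
Thus $M$ is bounded independently of the ball. A maximal set of such points yields a cover by balls of radius $r/2$, and the theorem is proved.

Every bounded separable metric tree satisfies (5), however much it branches. The ellipsoids of Section 3 do not.

The convergence statements of [13] concern one parameter point at a time. For subsets of Hilbert space, that requirement has a similar characterization.

PROPOSITION 3. *Let $\Theta$ be a subset of a Hilbert space. The following are equivalent.*

(a) *Some regularly related family has estimates such that $n^{1/2}h(T_n,\theta)$ is bounded in $P_\theta^n$ probability for each fixed $\theta$.*

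(b) *$\Theta$ is a countable union of sets each of which satisfies* (5).

PROOF. Assume (a). Let $\Theta_i$ be the set of $\theta$ such that $P^n_\theta\{n^{1/2}h(T_n,\theta)>i\}\le\frac1{100}$ for all $n$. These sets cover $\Theta$. Lemma 1 applies to their finite subsets, so the first part of the preceding proof gives (5) for each of them.

Assume (b), with sets $\Theta_i$, $i\ge1$, and bounds $L_i$ in (5). Fix $i$ and $r$, and let $q_\theta$, $\theta\in\Theta_i$, be given by Lemma 2 with $\gamma=1$. Extend $q_\theta^{1/2}$ to $\Theta$ and project on the unit ball. This gives a map $u$ with Lipschitz constant $20/r$. Define $v_\theta$ by (2), with $R'=2(L_i+1)r$. Adjoin one coordinate, equal to $1-\|v_\theta\|$, to represent a blank. The enlarged vector has squared norm at least $\frac12$. Square its coordinates and normalize.

The resulting measures are defined for all $\theta\in\Theta$ and agree with $q_\theta$ on $\Theta_i$. By (3) they satisfy $H^2\le882(\delta/r)^2$. A draw which is not blank is always within $4(L_i+1)r$ of $\theta$.

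Now proceed as in Theorem 2 with $\alpha=\frac12$, using labels $(i,k)$, weights $c_22^{-i}r_k$ with $c_2$ small, and the attached normal sequences. The same sums show that $h^2$ is comparable to $\delta$. Each draw which is not blank gives a ball containing $\theta$. Let $T_n$ be the center of the smallest one, or a fixed point if there is none. For $\theta\in\Theta_i$ and every $k$,
$$P_\theta^n\{\delta(T_n,\theta)>4(L_i+1)r_k\}\le\exp\{-c_22^{-i}nr_k\}.$$
Hence $n\delta(T_n,\theta)$ is bounded in probability, which proves (a).

**5. The exponent one.** A subset of Hilbert space which satisfies (5) carries, for every $\alpha<1$, a family with the testing rate and with $h$ comparable to $\delta^\alpha$. It also carries families with $h$ comparable to $\delta$, for instance normal shifts. We construct a set for which none of the latter has the testing rate.

For $d=2,4,8,\dots$ let $V_d=\{-d^{-1/2},d^{-1/2}\}^d$. Two points of $V_d$ are *neighbors* if they differ in one coordinate. The rows of the Sylvester–Hadamard matrix of order $d$ form a group which acts on $V_d$ by coordinatewise multiplication. As in [11], its orbits split $V_d$ into orthonormal bases, which will be called *frames*.

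Choose a sequence $(d_j,W_j)$ in which every pair formed by such a $d$ and a positive integer $W$ occurs infinitely often. Let $\varepsilon_1=\frac1{10}$ and $\varepsilon_{j+1}=\varepsilon_j/d_j$. At level $j$, divide the plane into open horizontal strips of height $\varepsilon_j$, labeled cyclically by the points of $V_{d_j}$. Divide it also into open vertical strips of width $W_j\varepsilon_j$, labeled cyclically by the frames. A point $v\in V_{d_j}$ is *allowed* at $x$ if $x$ lies in a horizontal strip labeled $v$, or in a vertical strip whose label contains $v$.

Let $\Theta$ be the set of points
$$(x,w)=(x,w_1,w_2,\dots)\in\mathbb R^2\oplus\mathbb R^{d_1}\oplus\mathbb R^{d_2}\oplus\cdots$$
such that $x\in(0,\frac12)^2$, only finitely many $w_j$ are nonzero, and each nonzero $w_j$ equals $\varepsilon_jv$ for some $v$ allowed at $x$ at level $j$. With the Hilbert metric, $\Theta$ is totally bounded and has diameter less than one.

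LEMMA 3. *For this set, $\Delta(r)\le160r$.*

PROOF. The bound is trivial if $16r>\varepsilon_1$. Otherwise choose $j$ with $\varepsilon_{j+1}<16r\le\varepsilon_j$. Divide the plane by a uniformly shifted grid of squares of side $16r$. Points within distance $r$ fall in different squares with probability at most $\frac18$.

A square meets at most two horizontal and two vertical strips of level $j$. The values of $w_j/\varepsilon_j$ above it therefore lie in the union of two frames and three further points. Join two values of $w_j$ if they are within distance $r$. A connected set of six values would have diameter at most $5r$ and would contain two values from the same frame. This is impossible, since $2^{1/2}\varepsilon_j>5r$. Each component thus has diameter at most $4r$.

Put two points of $\Theta$ in the same cell if they lie above the same square, have the same $w_1,\dots,w_{j-1}$, and have their $w_j$ in the same component. For $i<j$, distinct values of $w_i$ are more than $r$ apart. Hence points within distance $r$ can be separated only by the grid. The squared diameter of a cell is at most
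$$2(16r)^2+(4r)^2+4\sum_{i>j}\varepsilon_i^2\le(44r)^2 .$$
This proves the lemma.

Only a small part of the cube $V_{d_j}$ is present above any one point of the plane. The next lemma shows that, at some levels, a Lipschitz map must nevertheless act as though the whole cube were present.

LEMMA 4. *Let $\Psi$ be a map from $\Theta$ to a Hilbert space with Lipschitz constant at most one, and fix $d$. For some arbitrarily small values of $\varepsilon>0$, there are points $\theta(v)\in\Theta$ and vectors $u_v$, indexed by $V_d$, and vectors $f_\tau$, indexed by the frames, such that*

(i) *$\delta(\theta(v),\theta(v'))=2^{1/2}\varepsilon$ for distinct $v,v'$ in the same frame;*

(ii) *$\Psi(\theta(v))=f_\tau+\varepsilon u_v$ for $v\in\tau$;*

(iii) *$\|u_v\|\le2$ for all $v$, and $\|u_v-u_{v'}\|\le5d^{-1/2}$ for neighbors $v,v'$.*

PROOF. For each $w$, the map $\Psi_w(x)=\Psi(x,w)$ is defined and Lipschitz on an open subset of the plane. By Rademacher's theorem for Hilbert valued maps (see [4]), it is differentiable almost everywhere.

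Consider the pairs $(a_1,a_2)=(\|\partial_1\Psi_w(x)\|^2,\|\partial_2\Psi_w(x)\|^2)$, for all $w$ and all points of differentiability. Let $(X,Y)$ be the lexicographically largest point of their closure in $[0,1]^2$. Put $M=2^d$ and $\eta=1/(7dM^3)$. By compactness there is a $\kappa>0$ such that $a_1\ge X-\kappa$ implies $a_2\le Y+\eta$. Hence all the pairs satisfy
$$a_1\le X,\qquad a_2\le Y+\eta+(X-a_1)/\kappa.\tag{6}$$

Choose an integer $W\ge8/(\kappa\eta)$ and put $\eta'=\eta/W^2$, so that $\eta'\le\min(\eta,\kappa\eta)$. Choose a multiple $L$ of $MW$ with $8/L\le\eta'$. Finally, choose $w$ and $x_0$ such that the derivative $A=(A_1,A_2)$ of $\Psi_w$ at $x_0$ exists and satisfies
$$\|A_1\|^2\ge X-\eta',\qquad\|A_2\|^2\ge Y-\eta .$$

Take a large $j$ with $(d_j,W_j)=(d,W)$ and $w_j=0$. Write $\varepsilon=\varepsilon_j$ and use the coordinates $z=(x-x_0)/\varepsilon$. Let $Q$ be a square of side $L$ which contains $z=0$ and whose sides lie on boundaries of strips of level $j$. If $j$ is large enough, $\Psi_w$ is defined on $Q$ and satisfies there
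$$\|\Psi_w(x)-\Psi_w(x_0)-\varepsilon Az\|\le\varepsilon .$$
Let $w^v$ be obtained from $w$ by setting $w_j=\varepsilon v$. On the part of $Q$ where $v$ is allowed, put
$$g_v(z)=\varepsilon^{-1}[\Psi(x,w^v)-\Psi_w(x_0)]-Az .$$
Then $\|g_v\|\le2$, and $\|g_v-g_{v'}\|\le\|v-v'\|$ wherever both are defined.

The pair $(a_1,a_2)$ belonging to $w^v$ satisfies, almost everywhere,
$$a_i=\|A_i\|^2+2\langle A_i,\partial_ig_v\rangle+\|\partial_ig_v\|^2 .\tag{7}$$
Consider a rectangle on which $v$ is allowed and whose side in direction $i$ has length $\lambda$. Integration in that direction shows that the average of the middle term of (7) is at most $8/\lambda$ in absolute value.

On a horizontal strip of $Q$ labeled $v$, the first inequality of (6) therefore gives
$$\operatorname{ave}\|\partial_1g_v\|^2\le\eta'+8/L\le2\eta/W^2.\tag{8}$$
On a vertical strip of $Q$ whose label contains $v$, relation (7) with $i=1$ gives $\operatorname{ave}(X-a_1)\le\eta'+8/W\le2\kappa\eta$. By (6), $\operatorname{ave}a_2\le Y+3\eta$. Relation (7) with $i=2$ now yields
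$$\operatorname{ave}\|\partial_2g_v\|^2\le4\eta+8/L\le5\eta.\tag{9}$$

Tile $Q$ by rectangles of width $MW/d$ and height $M$. Each is crossed by exactly one strip of every label. In each rectangle, form the sum over $v$ of $W^2$ times the average in (8) plus the average in (9), both restricted to that rectangle. The mean of these sums is at most $7M\eta$. Fix a rectangle in which the sum is at most $7M\eta$.

By Fubini's theorem, one can choose segments crossing this rectangle as follows. For each $v$ there is a horizontal segment $S_v$, in the strip labeled $v$, on which $\|\partial_1g_v\|^2$ has average at most $7M\eta/W^2$. For each frame $\tau$ there is a vertical segment $S_\tau$, in the strip labeled $\tau$, on which $\sum_{v\in\tau}\|\partial_2g_v\|^2$ has average at most $7M\eta$. Their lengths are at most $MW$ and $M$ respectively. By the Schwarz inequality, the oscillation of $g_v$ on $S_v$, and on $S_\tau$ when $v\in\tau$, is at most
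$$M(7M\eta)^{1/2}=d^{-1/2}.$$

Choose $z_\tau\in S_\tau$. For $v\in\tau$ put
$$\theta(v)=(x_0+\varepsilon z_\tau,\,w^v),\qquad u_v=g_v(z_\tau),\qquad f_\tau=\Psi_w(x_0)+\varepsilon Az_\tau .$$
Only the last assertion of (iii) remains to be checked. Let $v\in\tau$ and $v'\in\tau'$ be neighbors. Follow $g_v$ from $z_\tau$ along $S_\tau$ to $S_v$, and then along $S_v$ to $S_{\tau'}$. There replace $g_v$ by $g_{v'}$, and follow $S_{\tau'}$ to $z_{\tau'}$. Each of the three moves changes the value by at most $d^{-1/2}$, and the replacement changes it by at most $2d^{-1/2}$. This proves the lemma.

For a nonnegative random variable $g$, write $\operatorname{Ent}g=Eg\log g-Eg\log Eg$. Two known inequalities will be needed. Rothaus' lemma ([3], Lemma 5.1.4) states that, for a bounded variable $u$ and any real constant $a$,
$$\operatorname{Ent}\,(a+u)^2\le\operatorname{Ent}u^2+2Eu^2 .\tag{10}$$
Gross' inequality [8] states that, if $V$ is uniform on $V_d$, $V^i$ is its neighbor in coordinate $i$, and $u$ is a real function on $V_d$, then
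$$\operatorname{Ent}u_V^2\le\tfrac12\sum_{i=1}^dE(u_V-u_{V^i})^2 .\tag{11}$$

THEOREM 4. *The set $\Theta$ constructed above is a totally bounded subset of Hilbert space which satisfies* (5). *Every family on $\Theta$ for which $h/\delta$ is bounded above satisfies*
$$\limsup_{n\to\infty}n^{1/2}R_n=\infty .$$
*In particular, no family with $h$ comparable to $\delta$ has the testing rate.*

PROOF. Condition (5) is Lemma 3. A family with $h/\delta$ bounded is separable for $h$, so it has densities with respect to some probability measure $m$. Write their square roots as $K\Psi(\theta)$, where $K>0$ is a constant and $\Psi:\Theta\to L_2(m)$ has Lipschitz constant at most one. Apply Lemma 4 with $d\ge8$.

Let $V$ be uniform on $V_d$, let $\tau$ be its frame, and take observations from $p_{\theta(V)}$. Write $\operatorname{Ent}_\tau$ for the functional $\operatorname{Ent}$ computed conditionally on $\tau$. The mutual information between $V$ and one observation, given $\tau$, is
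$$I=K^2\int E\operatorname{Ent}_\tau(f_\tau+\varepsilon u_V)^2\,dm .$$
At each sample point, (10) removes the term $f_\tau$. By convexity of $x\log x$, one has $E\operatorname{Ent}_\tau u_V^2\le\operatorname{Ent}u_V^2$. Hence (11) and Lemma 4(iii) give
$$I\le K^2\varepsilon^2\Big[\tfrac12\sum_{i=1}^dE\|u_V-u_{V^i}\|^2+2E\|u_V\|^2\Big]\le21K^2\varepsilon^2 .$$
The observations are independent given $V$, so the information in $n$ of them, given $\tau$, is at most $21nK^2\varepsilon^2$.

Suppose that $R_n<2^{-1/2}\varepsilon$. By Lemma 4(i), $V$ can then be recovered from $\tau$ and the observations with probability of error at most $\frac1{100}$. Fano's inequality gives
$$21nK^2\varepsilon^2\ge0.99\log d-\log2>\tfrac12\log d .$$
Therefore $R_n\ge2^{-1/2}\varepsilon$ when $n$ is the integer part of $(\log d)/(42K^2\varepsilon^2)$. Since $\varepsilon$ can be taken arbitrarily small,
$$\limsup_{n\to\infty}nR_n^2\ge\frac{\log d}{84K^2}.$$
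As $d$ is arbitrary, the theorem follows.

Condition (5) thus settles the question up to a regular relation between the metrics. For the existence of a family with the testing rate and with $h$ comparable to $\delta$ itself, it is necessary and not sufficient. We do not have a characterization for that finer problem.
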